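# The Price of Monotone Fusion in Heterogeneous Distributed Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ independent sensors that report whether their local CUSUM statistics exceed fixed thresholds, and a fusion center that applies a fixed Boolean function to the current bits. The syndrome-based framework of Li and Huang takes this function to be monotone. We quantify what this restriction costs under Lorden's criterion, with average run length $\gamma$ to false alarm. First, for $\gamma\ge N^2$ and $N/\log\gamma$ large, we construct a two-group network in which a non-monotone rule has delay at most $1+1/\gamma$, while every monotone rule has delay at least of order $\sqrt{N/\log\gamma}$. Second, we let $N\to\infty$ with finitely many sensor types, whose log-likelihood ratios have full support and finite post-change variance. Weighted voting that is allowed $K$ times the delay of an arbitrary rule then loses at most $(c_*+o(1))/K^2$ in the exponent $(\log\gamma)/N$ as $K\to\infty$. The constant $c_*\approx0.081$ cannot be lowered, even by using all monotone rules. Third, for Gaussian mean shifts in the same limit, the worst-case delay ratio at a common exponent $r$ is $\Theta(\log(1/r))$ as $r\to0$.

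## I. Introduction

In quickest change detection (QCD), an observer must react promptly to a change in distribution while keeping false alarms rare. For a single stream, Page's cumulative sum (CUSUM) test [1] is optimal under Lorden's worst-case criterion [2], [3].

When the data are spread over sensors with narrow links, a common design runs one CUSUM per sensor and fuses the results. Examples are the consensus rule of Mei [4], the voting rules of [5], [6], and the sums of CUSUM statistics in [7]–[9]. All these rules are monotone: raising a local statistic never cancels an alarm. This agrees with fixed-sample detection, where the optimal fusion of independent likelihood-ratio decisions is a vote with nonnegative weights [10], [11].

For heterogeneous distributed QCD (HetDQCD) with 1-bit feedback, Li and Huang proposed weighted voting [12]. They then described a general simultaneous fusion rule by the set of feedback patterns, or syndromes, that trigger it [13]. They assume that this set is closed under adding votes, and their analysis by critical syndromes rests on that assumption. They do not examine whether it sacrifices performance.

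We show that it does, and we bound the loss from both sides. Theorem 2 gives finite networks in which a non-monotone rule is faster than every monotone rule by an arbitrarily large factor. This holds even if the monotone rule sees the unquantized CUSUM statistics. Theorem 4 finds the largest possible loss in false alarm exponent, with the sharp leading constant, for large networks with full-support log-likelihood ratios. Theorem 5 treats large networks of Gaussian sensors, the sensor model simulated in [13].

Two earlier observations are closest to ours. The worst history for a monotone rule leaves every CUSUM at zero [6]. Also, Chan [9, Sec. 5] noted that CUSUM statistics below their stationary level pull down a pooled score. We know of no earlier separation between monotone and non-monotone fusion of CUSUM votes. Fusion centers with memory, as in [14], are outside the present model.

Section II gives the model, and Section III presents the non-monotone rule. Sections IV and V treat general and Gaussian sensors, and Section VI concludes. Proofs are in the Appendix.

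## II. Background

### A. Problem formulation

There are $N$ sensors in $L$ groups of sizes $N_1,\dots,N_L$. A sensor in group $l$ draws observations from $f_l$ up to an unknown time $\nu$ and from $g_l$ afterwards. All observations are independent. We write $P_\nu$ and $E_\nu$ for the corresponding law and expectation, with $\nu=\infty$ when there is no change. The log-likelihood ratio (LLR) $Z=\log(g_l/f_l)\in[-\infty,\infty)$ is assumed to satisfy
$$I_l=E_0Z>0,\qquad E_0Z^2<\infty .$$
Let $\mathcal F_t$ be generated by the observations up to time $t$. A stopping time $\rho$ is measured by its average run length and its worst-case expected detection delay:
$$\mathrm{ARL}(\rho)=E_\infty\rho,\qquad \mathrm{EDD}(\rho)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_\nu[(\rho-\nu)^+\mid\mathcal F_\nu].$$

### B. Local CUSUM and syndrome-based rules

Sensor $i$ computes $W^i_t=(W^i_{t-1}+Z^i_t)^+$ from $W_0^i=0$. It *votes* if $W^i_t>h_i$, where $h_i>0$, and is *silent* otherwise. The syndrome $\omega_t$ is the set of voting sensors. Any family $\Omega$ of sets of sensors defines the rule
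$$\rho_\Omega=\inf\{t\ge1:\omega_t\in\Omega\}.$$
The rule is *monotone* if $\Omega$ is closed under supersets. Weighted voting is the case $\Omega=\{\omega:\sum_{i\in\omega}\alpha_i\ge\alpha_0\}$ with all sensor weights $\alpha_i\ge0$.

We recall standard properties of a single CUSUM with threshold $h$ [15]. Put $S_t=Z_1+\dots+Z_t$ and $M_t=\max_{0\le s\le t}S_s$. Started from $x$, the CUSUM at time $t$ equals $\max\{x+S_t,W_t\}$, and $W_t$ has the law of $M_t$. Under $P_\infty$, it increases stochastically to the stationary law $\pi$, whose distribution function is $F(x)=P_\infty(M_\infty\le x)$. With $\sigma=\inf\{t:S_t>h\}$,
$$1-F(h)=E_0e^{-S_\sigma}\le e^{-h}. \tag{1}$$

The analysis compares two probabilities of silence:
$$\varepsilon=F(h),\qquad a(t)=P_0(M_t\le h).$$
The first holds in pre-change stationarity. The second holds after $t$ post-change steps from zero, and is nonincreasing in $t$. More generally, let $a_\mu(t)$ be the probability of silence after $t$ post-change steps from an initial law $\mu$ on $[0,\infty]$. A sensor started at $\infty$ always votes. Reversing the increments gives
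$$a_\mu(t)=E_0\big[\mu([0,h-S_t]);M_t\le h\big],\qquad \varepsilon=E_\infty\big[F(h-S_t);M_t\le h\big]. \tag{2}$$

We also write $\pi$ for the product of the $N$ stationary laws and for the induced law of the syndrome. Let $\beta=\max_l\int\sqrt{f_lg_l}\in(0,1)$.

**Fact 1.** *Let $\rho$ be the first time $t\ge1$ at which $\mathbf W_t=(W_t^1,\dots,W_t^N)$ lies in a Borel set $A$.*

*(a) If $\mathrm{ARL}(\rho)\ge\gamma\ge1$, then $\pi(A)\le(m+1)/\gamma$, where $m=\lceil\log(8N\gamma)/\log(1/\beta)\rceil$.*

*(b) If $u\in[0,1)$ and $P_\infty(\rho\le t)\le u+t\alpha$ for all $t$, then $\mathrm{ARL}(\rho)\ge(1-u)^2/(2\alpha)$. If $A$ is coordinatewise increasing, one may take $u=0$ and $\alpha=\pi(A)$.*

*Proof:* See Appendix A.

## III. A Non-monotone Fusion Rule

Our examples use sensors that sample intermittently.

**Definition 1.** A *$(\lambda,p)$-sensor* is idle at each time with probability $1-\lambda$, both before and after the change. Otherwise it observes a bit, which equals 1 with probability $p$ before the change and with probability one after it.

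Its LLR is $0$ when it is idle, $\ell=\log(1/p)$ on a 1, and $-\infty$ on a 0. For $h\ge0$ and $k=\lfloor h/\ell\rfloor+1$,
$$1-F(h)=p^k,\qquad 1-a(t)\le\big(1-(1-\lambda)^t\big)^k. \tag{3}$$
Indeed, $M_\infty>h$ means that the first $k$ bits are all 1. The event $M_t>h$ forces each of the first $k$ waiting times for a bit to be at most $t$.

While $(1-\lambda)^t\ge1-p$, the post-change CUSUM started at zero is therefore stochastically *smaller* than a stationary pre-change CUSUM. Adding such sensors does not help a monotone rule during this period. The votes nevertheless carry information, which can be extracted by comparing two groups.

**Theorem 2.** *Let $T$ and $n$ be positive integers, and put $N=3n$ and $\lambda=1/(4T)$. Suppose that*
$$\gamma\ge N^2,\qquad N\ge648\,T^2\log(4\gamma).$$
*Let group 1 consist of $2n$ sensors of type $(\lambda,1/4)$ and group 2 of $n$ sensors of type $(\lambda,1/2)$.*

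*(a) Set all thresholds to $1/2$, and let $\Delta_t$ be the number of votes in group 1 minus the number in group 2. The rule $\rho=\inf\{t\ge1:|\Delta_t|>\lambda n/3\}$ has $\mathrm{ARL}\ge\gamma$ and $\mathrm{EDD}\le1+1/\gamma$.*

*(b) Every rule that stops when $\mathbf W_t$ enters a fixed increasing Borel set and has $\mathrm{ARL}\ge\gamma$ satisfies $\mathrm{EDD}\ge E_0\rho\ge T$. This covers every monotone $\rho_\Omega$, with any thresholds.*

*Proof:* See Appendix B.

*Remark 1.* The largest admissible $T$ gives a delay ratio of order $\sqrt{N/\log\gamma}$. Part (b) also covers the sums of unquantized CUSUM statistics in [7]–[9]. The rule in (a) does not obtain its ARL by accepting early false alarms: its false alarm probability is at most $1/(2\gamma)$ at every step.

## IV. The Price of Monotonicity

We next determine how large the gain can be. As in fixed-sample detection with many sensors [16], we measure reliability by an exponent per sensor.

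**Definition 2.** A *profile* is a finite list $(\theta_l,f_l,g_l)$ with $\theta_l>0$ and $\sum_l\theta_l=1$. It describes networks with $N_l/N\to\theta_l$. It has *full support* if, in every group, the LLR falls in each nonempty open interval with positive probability. For an integer $d\ge1$, put
$$\mathcal E(d)=\limsup_{N\to\infty}\frac1N\log\sup\{\mathrm{ARL}(\rho_\Omega):\mathrm{EDD}(\rho_\Omega)\le d+\tfrac12\}.$$
The supremum is over all $\Omega$ and all $h_1,\dots,h_N>0$. Restricting $\Omega$ to be monotone defines $\mathcal E_{\rm mon}(d)$.

The slack $1/2$ absorbs a vanishing probability of missing the deadline $d$. Full support ensures that a pre-change history can place the CUSUM statistics near any state.

Let $D(y\|\varepsilon)$ be the Kullback–Leibler divergence between Bernoulli laws. For group $l$, set
$$R_l(d)=\sup_{h>0}D\big(\min\{a(d),\varepsilon\}\,\|\,\varepsilon\big).$$
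The monotone benchmark follows from the usual argument for Stein's lemma.

**Fact 3.** *For a full-support profile, $\mathcal E_{\rm mon}(d)=\sum_l\theta_lR_l(d)$, and weighted voting approaches this value. Moreover, $R_l(d)\le I_ld$.*

*Proof:* See Appendix C.

To state the main result, define
$$\psi(\varepsilon,u)=\min_{0\le\kappa\le1}\max\{D(\kappa\|\varepsilon),D(\kappa u\|\varepsilon)\},\qquad G(K)=\sup_{0<\varepsilon<1}\psi(\varepsilon,\varepsilon^{1/K}).$$

**Theorem 4.** *Let $K\ge2$ be an integer.*

*(a) For every full-support profile and every $d$,*
$$\mathcal E(d)\le\mathcal E_{\rm mon}(Kd)+G(K-1).$$

*(b) For every $\zeta>0$, there are a two-group full-support profile and a $d$ with $\mathcal E(d)\ge G(K)-\zeta$ and $\mathcal E_{\rm mon}(Kd)\le\zeta$.*

*(c) As $K\to\infty$, we have $K^2G(K)\to c_*$, where*
$$c_*=\frac18\max_{x>0}\frac{x^2}{e^x-1}\approx0.081 .$$
*Hence, with the supremum taken over all full-support profiles and all $d$,*
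$$\sup\big[\mathcal E(d)-\mathcal E_{\rm mon}(Kd)\big]=\frac{c_*+o(1)}{K^2}.$$

*Proof:* See Appendices D and E.

The idea of (a) is as follows. If a sensor is still useless for voting at time $(K-1)d$, then $a(t)$ has stayed above $\varepsilon$, so it is nearly constant on some window of length $d$. A worst-case history can start each sensor in its own window. For the next $d$ steps, that sensor's vote probability is almost the pre-change one.

*Remark 2.* To express the theorem in terms of delay, let
$$d(r)=\min\{d:\mathcal E(d)>r\},\qquad d_{\rm mon}(r)=\min\{d:\mathcal E_{\rm mon}(d)>r\}.$$
Apply (b) with the largest $K$ such that $G(K)>r$, and (a) with the smallest $K$ such that $G(K-1)\le\delta r$. For fixed $\delta\in(0,1)$ and $r\to0$, the suprema over full-support profiles satisfy
$$\sup\frac{d_{\rm mon}(r)}{d(r)}\ge(1-o(1))\sqrt{\frac{c_*}{r}},\qquad \sup\frac{d_{\rm mon}((1-\delta)r)}{d(r)}\le(1+o(1))\sqrt{\frac{c_*}{\delta r}} .$$
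The upper bound gives up a fraction $\delta$ of the exponent. For general sensors, we do not prove an upper bound at exactly equal exponents.

## V. Gaussian Sensors

Call a profile *Gaussian* if $f_l=\mathcal N(0,1)$ and $g_l=\mathcal N(m_l,1)$ with $m_l\ne0$. Such profiles have full support. For them we obtain the order of the delay ratio at equal exponents.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $r>0$,*
$$c\log\frac1r\ \le\ \sup_{\text{Gaussian profiles}}\frac{d_{\rm mon}(r)}{d(r)}\ \le\ C\log\frac1r .$$

*Proof:* See Appendix F.

*Remark 3.* When $Id$ is small, a suitable initial law lets a Gaussian sensor imitate its pre-change vote probability for $d$ steps with error $e^{-\Omega(1/(Id))}$. In the Brownian limit at threshold 1, analyticity in time rules out a smaller order of error. The price of monotonicity is thus still unbounded, but it grows only logarithmically in $N/\log\gamma$. The constants are not optimized, and the theorem does not imply a gain for the ten-sensor networks of [13].

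## VI. Conclusions

Monotonicity is a real restriction on syndrome-based fusion. Comparing the vote counts of two groups can be faster than every monotone rule by a factor of order $\sqrt{N/\log\gamma}$. In large full-support networks, weighted voting with $K$ times the delay recovers all but about $c_*/K^2$ of the exponent, and this is sharp. For Gaussian sensors, the worst-case delay factor is logarithmic. Two questions remain open: whether Theorem 4(a) needs full support, and whether the order $r^{-1/2}$ in Remark 2 is also an upper bound at equal exponents.

## Appendix

### A. Proof of Fact 1

(a) Work under $P_\infty$ and put $U(\mathbf x)=\sum_ie^{x_i/2}$. By (1), the mean of $U$ under $\pi$ is at most $2N$. Since $E_\infty e^{S_m/2}\le\beta^m$, the chain started at $\mathbf x$ satisfies
$$E\,U(\mathbf W_m)\le2N+\beta^mU(\mathbf x).$$
Couple this chain to one started at $\mathbf x'\sim\pi$, using the same increments. They agree at time $m$ if $x_i+S^i_m\le0$ and $x_i'+S_m^i\le0$ for all $i$. By Markov's inequality, the chain from $\mathbf x$ therefore lies in $A$ at time $m$ with probability at least $\pi(A)-\beta^m(U(\mathbf x)+2N)$.

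For $j\ge1$, let
$$\Sigma_0=\sum_{k=0}^{j-1}P_\infty(\rho>km),\qquad \Sigma_1=\sum_{k=0}^{j-1}E_\infty[U(\mathbf W_{km});\rho>km].$$
The first estimate gives $\Sigma_1\le N+2N\Sigma_0+\beta^m\Sigma_1$. As $\Sigma_0\ge1$ and $\beta^m\le1/2$, we get $\Sigma_1\le6N\Sigma_0$. The second estimate then gives
$$1\ge\sum_{k=0}^{j-1}P_\infty\big(km<\rho\le(k+1)m\big)\ge\big(\pi(A)-8N\beta^m\big)\Sigma_0 .$$
The limit of $\Sigma_0$ as $j\to\infty$ is at least $\gamma/m$, and $8N\beta^m\le1/\gamma$. This proves (a).

(b) We have $E_\infty\rho\ge\sum_{t\ge0}(1-u-t\alpha)^+\ge(1-u)^2/(2\alpha)$. For increasing $A$, stochastic domination gives $P_\infty(\mathbf W_t\in A)\le\pi(A)$ for all $t$. ∎

### B. Proof of Theorem 2

(a) Since $1/2<\log2$, a sensor votes exactly when it has observed a bit and its latest bit was 1. Under $P_\infty$, this has probability $p(1-(1-\lambda)^t)$ at time $t$. The group sizes make $E_\infty\Delta_t=0$ for every $t$.

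By Hoeffding's inequality, a signed sum of $N$ independent indicators deviates from its mean by at least $\lambda n/3$ in a given direction with probability at most
$$\exp(-2\lambda^2N/81)=\exp\big(-N/(648T^2)\big)\le1/(4\gamma).$$
Thus $P_\infty(|\Delta_t|>\lambda n/3)\le1/(2\gamma)$, and Fact 1(b) gives $\mathrm{ARL}\ge\gamma$.

After the change, voters keep voting, and each silent sensor independently starts to vote with probability $\lambda$. For $t\ge\nu$,
$$E_\nu[\Delta_{t+1}\mid\mathcal F_t]=(1-\lambda)\Delta_t+\lambda n .$$
On $\{\rho>t\}$ this is at least $2\lambda n/3$. By the same Hoeffding bound, the rule stops at the next step with conditional probability at least $1-1/(4\gamma)$. Hence $\mathrm{EDD}\le(1-1/(4\gamma))^{-1}\le1+1/\gamma$.

(b) For $t\le T$, we have $1-(1-\lambda)^t\le1/4$. By (3) and independence, $P_0(\mathbf W_t\in A)\le\pi(A)$ for every increasing $A$. Fact 1(a) gives
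$$P_0(\rho\le T)\le T(m+1)/\gamma .$$
Here $1-\beta=\lambda(1-2^{-1/2})\ge1/(16T)$ and $8N\gamma\le(4\gamma)^2$, so $m+1\le34T\log(4\gamma)$. Therefore
$$T(T+1)(m+1)\le68T^3\log(4\gamma)\le TN\le\gamma .$$
It follows that $P_0(\rho\ge T+1)\ge T/(T+1)$, and $E_0\rho\ge T$. ∎

### C. Proof of Fact 3

Thresholds may vary with $N$, so we need moment bounds that are uniform in them. Write
$$V(y\|\varepsilon)=y\log^2\frac y\varepsilon+(1-y)\log^2\frac{1-y}{1-\varepsilon},\qquad \chi^2(y\|\varepsilon)=\frac{(y-\varepsilon)^2}{\varepsilon(1-\varepsilon)} .$$
We have
$$D\le\chi^2,\qquad V\le2+\chi^2 . \tag{4}$$
The first bound is standard. The second follows from $\log^2z\le z$ for $z\ge1$ and $z\log^2z\le1$ for $z\le1$.

Next, let $y=a_\mu(t)$ with $\mu\in\{\delta_0,\pi\}$, and suppose that $y\le\varepsilon$. This is automatic for $\mu=\pi$, because the LLR is stochastically larger after the change. Then
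$$D(y\|\varepsilon)\le I_lt,\qquad V(y\|\varepsilon)\le1+E_0S_t^2 . \tag{5}$$
Indeed, with pre-change increments the silence probability would be some $y'\ge\varepsilon$. Data processing gives $D(y\|\varepsilon)\le D(y\|y')\le I_lt$. If $B$ is the event of a vote at time $t$, Jensen's inequality gives
$$1-\varepsilon\ge E_0[e^{-S_t};B]\ge(1-y)e^{-E_0[S_t\mid B]}.$$
So the second term of $V$ is at most $E_0S_t^2$, and the first is at most 1.

**Lemma 6.** *Fix a full-support profile and constants $c>0$, $V_0$ and $J_1,\dots,J_L$. Consider rules $\rho_\Omega$ with $N\to\infty$. Suppose each admits a product law $Q$ on syndromes with $Q(\Omega)\ge c$, whose silence probabilities satisfy $D(y_i\|\varepsilon_i)\le J_l$ and $V(y_i\|\varepsilon_i)\le V_0$ for each sensor $i$ in group $l$. Then*
$$\limsup N^{-1}\log\mathrm{ARL}(\rho_\Omega)\le\sum_l\theta_lJ_l .$$

*Proof:* By Chebyshev's inequality, $\log(Q/\pi)\le\sum_lN_lJ_l+N^{2/3}$ outside a set of $Q$-probability at most $V_0N^{-1/3}$. For large $N$, it follows that
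$$\pi(\Omega)\ge\frac c2\exp\Big(-\sum_lN_lJ_l-N^{2/3}\Big).$$
If $\mathrm{ARL}\ge e^{Nr}$, Fact 1(a) gives $\pi(\Omega)=O(Ne^{-Nr})$. This is impossible for $r>\sum_l\theta_lJ_l$ and large $N$. ∎

For the converse in Fact 3, let $\Omega$ be monotone with $E_0\rho_\Omega\le d+1/2$. Markov's inequality gives $P_0(\rho_\Omega\le d)\ge1/(2d+2)$. Let $Q$ be the product law with silence probabilities $\min\{a_i(d),\varepsilon_i\}$. It stochastically dominates the $P_0$-law of $\omega_t$ for all $t\le d$, so $Q(\Omega)\ge1/(2d(d+1))$. By (5), Lemma 6 applies with $J_l=R_l(d)\le I_ld$.

For achievability, choose one nearly optimal threshold per group and define $Q$ in the same way. For $r<\sum_l\theta_lD(y_l\|\varepsilon_l)$, let
$$\Omega=\{\log(Q/\pi)\ge Nr\}.$$
This is a weighted vote, with weight zero for groups having $a(d)\ge\varepsilon$. Since $\pi(\Omega)\le e^{-Nr}$, Fact 1(b) gives $\mathrm{ARL}\ge e^{Nr}/2$. The law of large numbers gives $P_0(\omega_d\in\Omega)=Q(\Omega)\to1$. By monotonicity, the probability is at least as large from every other initial state. Hence $\mathrm{EDD}\le d/(1-o(1))$. ∎

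### D. Two lemmas for arbitrary rules

The first lemma lets the worst-case history choose the initial laws.

**Lemma 7.** *Fix a full-support profile and constants $V_0,J_1,\dots,J_L$. Suppose that, for each group $l$ and each $h>0$, some law $\mu$ on $[0,\infty]$ satisfies*
$$D(a_\mu(t)\|\varepsilon)\le J_l,\qquad V(a_\mu(t)\|\varepsilon)\le V_0\qquad(0\le t\le d).$$
*Then $\mathcal E(d)\le\sum_l\theta_lJ_l$.*

*Proof:* Take a rule with $\mathrm{EDD}\le d+1/2$. Let $\rho^0(\mathbf x)$ be the first $t\ge0$ with $\omega_t\in\Omega$ for the post-change chain started at $\mathbf x$. Taking $\nu=1$ in the definition of EDD shows that
$$E_0\rho^0(\mathbf x)\le d+\tfrac12 \tag{6}$$
for almost every $\mathbf x$ under the pre-change law of $\mathbf W_1$.

We extend (6) to every $\mathbf x\in[0,\infty]^N$. By full support, each $W_1^i$ has an atom at zero and charges every open interval of $(0,\infty)$. So there are points $\mathbf x^{(j)}$ satisfying (6) such that

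- $x_i^{(j)}=0$ if $x_i=0$;
- $x_i-1/j<x_i^{(j)}<x_i$ if $0<x_i<\infty$;
- $x_i^{(j)}>j$ if $x_i=\infty$.

The vote $\mathbf 1\{\max(x+S_t,W_t)>h\}$ is left-continuous in $x$. With common increments, the syndromes from $\mathbf x^{(j)}$ and $\mathbf x$ therefore agree up to any fixed time once $j$ is large. Fatou's lemma gives (6) at $\mathbf x$.

Now draw the $x_i$ independently from the laws in the hypothesis. By (6), $P(\rho^0\le d)\ge1/(2d+2)$. For some $t\le d$, the product law $Q$ of $\omega_t$ thus has $Q(\Omega)\ge1/(2(d+1)^2)$. Lemma 6 finishes the proof. ∎

The second lemma uses a two-sided test of the number of votes. A small group of *gate* sensors prevents false alarms while the CUSUM statistics rise from zero to stationarity.

**Lemma 8.** *Fix a full-support sensor type, a threshold $h$ and a deadline $d$, and put*
$$r_0=\inf_\mu\max_{1\le t\le d}D(a_\mu(t)\|\varepsilon).$$
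*Let group 1 have this type and fraction $1-\theta$. Let group 2 have fraction $\theta$ and change from $\mathcal N(0,1)$ to $\mathcal N(2,1)$. Then, for every $T$,*
$$\mathcal E(d)\ge(1-\theta)r_0,\qquad \mathcal E_{\rm mon}(T)\le R_1(T)+2\theta T .$$

*Proof:* The second bound is Fact 3 with $I_2=2$. For the first, we may assume $r_0>0$. Take $0<r_2<r_1<r_0$. Use threshold $h$ in group 1 and threshold 1 in group 2. Let $\hat y_t$ be the silent fraction of group 1. Stop when more than half of group 2 votes and $D(\hat y_t\|\varepsilon)>r_1$.

Fix any state at the change time, and let $\mu$ be the empirical law of the states in group 1. Choose $t\in\{1,\dots,d\}$ with $D(a_\mu(t)\|\varepsilon)\ge r_0$. After $t$ steps, the silent fraction has mean $a_\mu(t)$ and variance at most $1/N_1$. Each gate sensor votes with probability at least $P_0(Z>1)>0.69$. Since $D(\cdot\|\varepsilon)$ is uniformly continuous, the rule stops within $d$ steps with probability $1-o(1)$, uniformly in the state. Hence $\mathrm{EDD}\le d+o(1)$.

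Under $P_\infty$, the silence probability $\varepsilon_t$ in group 1 tends to $\varepsilon$. So there is a $t_0$, independent of $N$, such that $D(y\|\varepsilon)>r_1$ implies $D(y\|\varepsilon_t)>r_2$ for all $t>t_0$. At each such time, Chernoff's bound limits the alarm probability to $2e^{-N_1r_2}$. By (1), a gate sensor votes with probability at most $e^{-1}<1/2$, so an alarm by time $t_0$ has probability $o(1)$. Fact 1(b) gives $\mathcal E(d)\ge(1-\theta)r_2$. Let $r_2\uparrow r_0$. ∎

### E. Proof of Theorem 4

We first record three properties of $\psi$. By convexity, the maximum in its definition equals the maximum of $D(\cdot\|\varepsilon)$ over $[\kappa u,\kappa]$, so $\psi$ is nonincreasing in $u$. For $\varepsilon\le u\le1$, a minimizing $\kappa$ lies in $[\varepsilon,\varepsilon/u]$, because outside this interval both divergences decrease as $\kappa$ moves toward it. For the same $u$, the choice $\kappa=\varepsilon$ and (4) give
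$$\psi(\varepsilon,u)\le\frac{\varepsilon(1-u)^2}{1-\varepsilon}\le\varepsilon(1-\varepsilon). \tag{7}$$

**Part (a).** Fix a group and a threshold, and put $k=K-1$. We construct the law required by Lemma 7.

*Case 1: $a(kd)\le\varepsilon$.* Let $\mu$ be the $P_0$-law of $W_{kd}$. For $0\le t\le d$,
$$a_\mu(t)=a(kd+t)\in[a(Kd),\varepsilon].$$
Hence $D\le R_l(Kd)$, and (5) bounds $V$ uniformly in $h$.

*Case 2: $a(kd)>\varepsilon$.* The $k$ ratios $a((j+1)d)/a(jd)$, $0\le j<k$, have product $a(kd)$. So some $s=jd$ satisfies
$$v:=a(s+d)/a(s)\ge\varepsilon^{1/k}.$$
Let $\kappa\in[\varepsilon,\varepsilon/v]$ attain $\psi(\varepsilon,v)$. Since $a(s+d)>\varepsilon$, we have $\kappa<a(s)$. Let $\mu$ be the mixture of the $P_0$-law of $W_s$, with weight $\kappa/a(s)$, and $\delta_\infty$. For $0\le t\le d$,
$$a_\mu(t)=\kappa\,a(s+t)/a(s)\in[\kappa v,\kappa].$$
Hence $D\le\psi(\varepsilon,v)\le\psi(\varepsilon,\varepsilon^{1/k})\le G(k)$.

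To bound $V$ in this case, put $y=a_\mu(t)$ and $q(z)=z\log z-z+1\ge0$. By (7),
$$D(y\|\varepsilon)=\varepsilon\,q\Big(\frac y\varepsilon\Big)+(1-\varepsilon)\,q\Big(\frac{1-y}{1-\varepsilon}\Big)\le\varepsilon(1-\varepsilon).$$
Both values of $q$ are thus at most 1, so both likelihood ratios are at most $e$. Then $\chi^2\le e-1$, and (4) bounds $V$.

Lemma 7 with $J_l=R_l(Kd)+G(K-1)$, together with Fact 3, proves (a).

**Part (b).** Fix $\varepsilon_0\in(0,1)$ and $d\ge2$. Take the $(\lambda,p)$-sensor with $p=1-\varepsilon_0$ and $(1-\lambda)^{Kd+1}=\varepsilon_0$. At the threshold $h=\ell/2$,
$$\varepsilon=\varepsilon_0,\qquad a_\mu(t)=\mu([0,h])(1-\lambda)^t .$$
Using the times $1$ and $d$, the quantity $r_0$ of Lemma 8 satisfies
$$r_0\ge\psi\big(\varepsilon_0,\varepsilon_0^{(d-1)/(Kd+1)}\big).$$
By continuity of $\psi$, we can fix $\varepsilon_0$ and $d$ so that $r_0>G(K)-\zeta/2$.

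To obtain full support, replace each observation independently, with probability $\eta$, by a labeled Gaussian sample. This sample is $\mathcal N(0,1)$ before the change and $\mathcal N(1,1)$ after it. The LLRs of the other observations are unchanged.

By coupling, $a_\mu(t)$ changes by at most $t\eta$, uniformly in $\mu$ and $h$. The value $F(h)$ changes by at most the probability of a replacement at or before the first 0 bit. This bound does not depend on $h$ and tends to zero with $\eta$. So $r_0>G(K)-\zeta/2$ still holds for small $\eta$.

We claim that $R_1(Kd)=0$ for small $\eta$. Doob's inequality gives
$$1-a(Kd)\le e^{-2h}(E_0e^{2Z})^{Kd}\le Ce^{-2h},$$
with $C$ independent of $\eta$ and $h$. For small $\eta$, a non-idle pre-change observation is a 1 with probability at least $p^{3/2}$. Therefore $1-F(h)\ge e^{-3(h+\ell)/2}$. It follows that $a(Kd)\ge F(h)$ for all $h\ge h_0$, with $h_0$ independent of $\eta$.

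For $h<h_0$, only finitely many values of $k$ occur in (3), and $1-(1-\lambda)^{Kd}<p$. So at $\eta=0$ the difference $a(Kd)-F(h)$ is bounded below by a positive constant. The coupling bounds keep it positive for small $\eta$, which proves the claim.

Lemma 8 with $\theta$ small now proves (b).

**Part (c).** Put $\varepsilon=e^{-x}$ and $u=e^{-x/K}$. By (7), $K^2\psi(\varepsilon,u)\le x^2/(e^x-1)$, which vanishes as $x\to0$ and as $x\to\infty$. It therefore suffices to consider compact subsets of $x\in(0,\infty)$.

Uniformly on such sets, for $\kappa\in[\varepsilon,\varepsilon/u]$, the interval $[\kappa u,\kappa]$ contains $\varepsilon$ and has length $(1+o(1))\varepsilon x/K$. On this interval,
$$D(y\|\varepsilon)=(1+o(1))\frac{(y-\varepsilon)^2}{2\varepsilon(1-\varepsilon)} .$$
Centering the interval at $\varepsilon$ is thus asymptotically optimal, and
$$K^2\psi(\varepsilon,u)\to\frac{\varepsilon x^2}{8(1-\varepsilon)}=\frac{x^2}{8(e^x-1)}$$
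uniformly. Maximizing over $x$ gives $K^2G(K)\to c_*$. The last assertion follows from (a) and (b). ∎

### F. Proof of Theorem 5

For a Gaussian sensor with divergence $I$, the LLR is $\mathcal N(I,2I)$ after the change and $\mathcal N(-I,2I)$ before it. The normal law has decreasing mean residual life. Hence the mean overshoot $E_0[S_\sigma-h]$ is at most
$$E_0[Z\mid Z>0]\le b_I:=2(I+\sqrt{2I}).$$
By (1) and Jensen's inequality, for $h\ge0$,
$$e^{-h-b_I}\le1-F(h)\le e^{-h},\qquad F(h)\le h+b_I . \tag{8}$$

**Upper bound.** Suppose first that $\tau:=Id\le10^{-3}$, so that $b_I\le1/8$. We show that for every $h>0$, some $\mu$ satisfies
$$\chi^2(a_\mu(t)\|\varepsilon)\le2e^{-1/(1024\tau)}\qquad(0\le t\le d). \tag{9}$$

If $h\ge1/8$, take $\mu=\varepsilon\delta_0+(1-\varepsilon)\delta_\infty$, so that $a_\mu(t)=\varepsilon a(t)$. The Gaussian maximal inequality gives $1-a(d)\le e^{-(h-\tau)^2/(4\tau)}$. Using (8) and $\tau\le h/32$,
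$$\chi^2\le\frac{(1-a(d))^2}{1-\varepsilon}\le e^{2h-h^2/(8\tau)}\le e^{-h^2/(16\tau)},$$
which implies (9).

If $h<1/8$, let $\mu$ have distribution function $\min\{1,e^{x-h}F(x)\}$. A change of measure in (2) gives
$$\varepsilon-a_\mu(t)=E_\infty\big[(F(h-S_t)-e^{S_t})^+;M_t\le h\big].$$
When $S_t\ge-1/4$, (8) gives $F(h-S_t)\le1/2<e^{S_t}$, and the integrand vanishes. Thus
$$0\le\varepsilon-a_\mu(t)\le P_\infty(S_t<-1/4)\le e^{-(1/4-\tau)^2/(4\tau)} .$$
Also $\varepsilon-a_\mu(t)\le\varepsilon\le1/4$, so $\chi^2\le2(\varepsilon-a_\mu(t))$. This again implies (9).

Now let $K\ge6000$ and split the groups into two classes.

- If $I_lKd<6$, then (9) and (4) allow $J_l=2e^{-K/6144}$ in Lemma 7.
- If $I_lKd\ge6$, then $\mu=\pi$ and (5) allow $J_l=I_ld$. The threshold $h=I_lKd/2$ has $1-a(Kd)\ge1/2$ and $1-\varepsilon\le e^{-h}$. Hence $R_l(Kd)\ge I_lKd/4-\log2\ge KJ_l/8$.

Lemma 7 and Fact 3 give
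$$\mathcal E(d)\le\frac8K\,\mathcal E_{\rm mon}(Kd)+2e^{-K/6144}.$$
For $r\le1$, take $d=d(r)$ and $K=\lceil6144\log(4/r)\rceil$. Then $\mathcal E_{\rm mon}(Kd)>Kr/16>r$, so $d_{\rm mon}(r)\le K\,d(r)$.

**Lower bound.** Fix an integer $K\ge1$, and put $\tau=1/(8K)$ and $d=\lfloor\tau/I\rfloor$. We apply Lemma 8 to a Gaussian type with $I\to0$. Under $P_0$, realize $S_t=X_{It}$, where $X_s=s+\sqrt2B_s$ and $B$ is standard Brownian motion. Let $\bar X$ be the running maximum of $X$. With $\Phi$ the standard normal distribution function, the reflection formula [15] states that for $x,h\ge0$,
$$P(\bar X_s\le h,\ X_s\le h-x)=\Phi\Big(\frac{h-x-s}{\sqrt{2s}}\Big)-e^h\,\Phi\Big(\frac{-h-x-s}{\sqrt{2s}}\Big). \tag{10}$$

*Step 1: $R_1(Kd)\le b_I$.* Let $H(h)=P(\bar X_{1/8}>h)$. The strong Markov property gives $H(h)\le H(h/j)^j$ for every $j\ge1$. By (10), $H(0)=1$ and
$$-H'(0)=4\Phi'(1/4)-\Phi(-1/4)>1 .$$
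Letting $j\to\infty$ gives $H(h)\le e^{-h}$. Since $IKd\le1/8$, (8) yields $1-a(Kd)\le e^{b_I}(1-\varepsilon)$ for all $h$. Whenever $a(Kd)\le\varepsilon$, this implies $D(a(Kd)\|\varepsilon)\le b_I$.

*Step 2: no initial law hides the change in the Brownian limit.* Set $h=1$. Let $A_x(s)$ be the right side of (10), with $A_\infty=0$. For a law $\mu$ on $[0,\infty]$, put
$$w(s)=\int A_x(s)\,\mu(dx)-(1-e^{-1}).$$
We show that
$$\delta:=\sup_{0<s\le\tau}|w(s)|\ge e^{-7/\tau}. \tag{11}$$

For $\operatorname{Re}z\le0$, the representation $\Phi(z)=(2\pi)^{-1/2}\int_0^\infty e^{-(z-v)^2/2}dv$ gives $|\Phi(z)|\le|e^{-z^2/2}|/2$. By symmetry, $|\Phi(z)|\le1+|e^{-z^2/2}|/2$ for all complex $z$. The arguments in (10) have the form $z=(c-s)/\sqrt{2s}$ with real $c\le1$. For $\operatorname{Re}s>0$,
$$\operatorname{Re}z^2=\operatorname{Re}\Big(\frac{c^2}{2s}+\frac s2\Big)-c\ge-1,$$
so $|\Phi(z)|<2$. Thus $w$ is analytic in the right half-plane, with $|w|\le9$. Also $A_x(1)\le1/2$, so $|w(1)|>1/8$.

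We use the two-constants theorem [17, Sec. 4.3]. Suppose an analytic function on a half-plane has modulus at most $B_0$, and boundary modulus at most $\delta\le B_0$ on an interval. Then its modulus at an interior point is at most $B_0(\delta/B_0)^\varpi$, where $\varpi$ is the harmonic measure of the interval from that point.

The map $s\mapsto\sqrt{s^2-\tau^2}$ sends the right half-plane slit along $(0,\tau]$ onto the right half-plane. It sends the slit to $(-i\tau,i\tau)$ and the point 1 to $\sqrt{1-\tau^2}$. Hence $\varpi=(2/\pi)\arcsin\tau\ge0.63\tau$, where $\pi$ here is the circle constant. We get $1/72\le(\delta/9)^{0.63\tau}$, which implies (11).

*Step 3: return to discrete time.* At $h=1$, we claim that
$$\liminf_{I\to0}\ \inf_\mu\max_{1\le t\le d}|a_\mu(t)-\varepsilon|\ge e^{-7/\tau}. \tag{12}$$
Otherwise there are $I_j\to0$ and laws $\mu_j$ for which the maximum is at most some fixed $\delta'<e^{-7/\tau}$. By compactness, we may assume that $\mu_j\to\mu$ weakly on $[0,\infty]$.

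Fix $s\in(0,\tau]$ and put $t_j=\lfloor s/I_j\rfloor$. Then $(M_{t_j},S_{t_j})\to(\bar X_s,X_s)$ almost surely. The limit has a continuous distribution function, so by (2), $a_{\delta_x}(t_j)\to A_x(s)$ uniformly in $x$. The function $x\mapsto A_x(s)$ is continuous on $[0,\infty]$, and $\varepsilon\to1-e^{-1}$ by (8). Therefore $|w(s)|\le\delta'$ for all $s\in(0,\tau]$, contradicting (11).

By (12) and Pinsker's inequality, $\liminf_{I\to0}r_0\ge2e^{-112K}$. Given small $r$, take $K=\lfloor\log(1/r)/112\rfloor$. Choose $I$ small and then $\theta$ small. Lemma 8 and Step 1 give a Gaussian profile with
$$\mathcal E(d)>r,\qquad\mathcal E_{\rm mon}(Kd)\le b_I+2\theta Kd\le r .$$
For this profile, $d_{\rm mon}(r)/d(r)>K$. ∎
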